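# A continuation approach for binary programs with black-box terms and bilinear coupling, in polynomial space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $g(u)+h(v)+v^TBu$ over binary vectors $u,v$, where $g$ and $h$ are arbitrary integer-valued functions given by value oracles. For $n$ variables in total, $t$ of them in the shorter vector, we give a randomized algorithm that finds a global minimizer in polynomial space and in time $2^{n-\varepsilon t}$, up to a factor polynomial in $n$ and the bit length. Here $\varepsilon>0$ is a very small absolute constant, and $\Omega(2^{n-t})$ oracle calls are necessary. Consequently, a binary quadratic program can be solved exponentially faster than by enumeration, in polynomial space, even when arbitrary black-box costs and constraints are imposed on any fixed fraction less than one of its variables. The method is a continuation on a pair of ellipsoids, and its analysis is geometric.

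**Keywords:** Binary quadratic program; Black-box optimization; Continuation; Polynomial space; Covering numbers

## 1. Introduction

This paper concerns the binary program

$$\min\ g(u)+h(v)+v^TBu\quad\text{over}\quad u\in\{0,1\}^{N},\ v\in\{0,1\}^{m},\tag{1}$$

where $B$ is an integer matrix and the integer-valued functions $g,h$ can only be evaluated. If $g$ and $h$ are quadratic, (1) is the binary quadratic program (BQP) in $n=N+m$ variables. In general they may encode any costs and constraints within the two blocks.

Continuation methods for BQP [3,13,15] start from a convex problem and change a parameter geometrically. Chen, Li and Wu [3] carry this out with a logarithmic barrier and a generalized Fischer–Burmeister penalty. Such methods need little memory and aim at a global minimizer, but they are not guaranteed to reach one. We ask how much structure an objective must have for a method with little memory to find a global minimizer provably faster than enumeration.

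Williams [17] beat enumeration for BQP with polynomially bounded weights, using fast matrix multiplication and exponential space. Under the same conditions his reduction applies to (1), after one block is split in two. Whether the exponential space can be avoided was asked already for Max-Cut, see [17,18]. Polynomial-space algorithms with base below 2 are given in [11,19] for special or semi-random instances, and in [1,4] for subset sum and knapsack. These polynomial-space algorithms use an explicit formula for the whole objective. Our result requires structure only in the interaction between two sets of variables.

Write a function $f$ on $\{0,1\}^n$ as a multilinear polynomial. Two disjoint sets $S,T$ of variables are *bilinearly coupled* if every monomial that meets both sets contains exactly one variable of each. Such a monomial may contain any number of other variables, and the remaining monomials are unrestricted.

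**Theorem 1.1.** *There are an absolute constant $\varepsilon>0$ and a randomized algorithm with the following property. The algorithm is given a value oracle for $f:\{0,1\}^n\to\mathbb Z$ with $|f|\le 2^L$, and two bilinearly coupled sets $S,T$. With $t=\min\{|S|,|T|\}$, it returns a global minimizer of $f$ with probability at least $2/3$, in time $2^{n-\varepsilon t}\,\mathrm{poly}(n,L)$ and space $\mathrm{poly}(n,L)$.*

For (1), locating a single exceptional value of the larger oracle takes $\Omega(2^{n-t})$ calls. So the form of the exponent is optimal, up to the value of $\varepsilon$. Our $\varepsilon$ is far too small for computation. We keep the continuation principle of [3] but not its penalty, and we claim nothing about the algorithm of [3].

The proof maintains one ellipsoid for each block. A small exponential number of translates of each ellipsoid covers the binary points of its block, and the coupling is bounded by a parameter $\theta$ on the pair. For each value of one block, we try to list quickly the values of the other block to which it could be a best response. If this fails too often, we obtain a new ellipsoid for the other block with a much smaller covering number. Doing so for both blocks in turn lets us halve $\theta$. Integrality keeps $\theta$ bounded below, so some stage must succeed.

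Several ingredients are borrowed. The use of low-space collision finding in exact algorithms follows [1], and we apply the algorithm of [4], which builds on [2]. The hash functions are those of [6]. Lemma 2.1(a) adapts an argument of Jain, Sah and Sawhney [9], who sharpened a theorem of [14]. Lemma 2.2(b) combines [7] with the slicing theorem [10]. Reflections of integer points like those in Lemma 3.1 are used in [5].

## 2. Covering lemmas and search procedures

By an affine change of variables we work on $\Omega_d=\{-1,1\}^d$. Logarithms have base 2, $|\cdot|$ is the Euclidean norm, and $\mathbb B$ is its unit ball. The letter $C$ denotes absolute constants, and $O^*$ hides factors polynomial in $n$ and $L$. Small parameters are fixed constants, and $d$ is even and large in terms of them.

A procedure *lists* a set if it outputs a stream that contains the set with high probability, meaning at least $1-2^{-d^2}$. Streams are never stored, and every procedure uses polynomial space. Numerical precision is treated in Appendix A.

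For a closed convex set $K=-K$ in $\mathbb R^d$, we define two quantities.

- $\operatorname{ent}(K)$ is the logarithm of the least number of classes in a partition of $\Omega_d$ such that any two points of one class differ by an element of $K$.
- $\operatorname{col}(K)=\Pr[x-x'\in K]$, for independent uniform $x,x'\in\Omega_d$.

Let $\mathcal N(K,K')$ be the least number of translates of $K'$ that cover $K$, and let $K^\circ$ be the polar of $K$. Refining a partition gives

$$\operatorname{ent}(2K')\le \operatorname{ent}(K)+\log\mathcal N(K,K').\tag{2}$$

An *ellipsoid* is a set $E=\{x:|Ax|\le1\}$, where $A$ may be singular. Its *truncation* is

$$E^\flat=\{x:\ |Ax|^2/3+|x|^2/(8d)\le1\}\subseteq \sqrt3E\cap3\sqrt d\,\mathbb B .$$

Every difference of two points of $\Omega_d$ that lies in $E$ also lies in $E^\flat$.

A *Laplace vector of scale $\sigma$* is a random $W\in\mathbb Z^d$ with $\Pr[W=z]$ proportional to $e^{-\|z\|_1/\sigma}$. Translating an event by $z\in\mathbb Z^d$ multiplies its probability by at least $e^{-\|z\|_1/\sigma}$. For a standard Gaussian vector $G$, the Cauchy–Schwarz inequality gives

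$$\Pr[G\in X+z]\ge \Pr[G\in X]^2e^{-|z|^2}.\tag{3}$$

**Lemma 2.1.** *Let $K=-K$ be closed and convex, and let $E$ be an ellipsoid.*

*(a) If $0<\delta<1$ and $\operatorname{col}(K)\ge2^{-\delta^2d}$, then $\operatorname{ent}(8K/\delta)\le6\delta d$.*

*(b) If $W$ is a Laplace vector of scale $\sigma\ge1$ and $\tau\ge1$, then*
$$\Pr[W\in\sigma\tau K]\ge2^{-\operatorname{ent}(K)\log(2\sigma\tau)}(1-e^{-\tau})^{2d}.$$

*(c) For small $\eta>0$ there is a random labeling of $\Omega_d$, computable in polynomial time, in which points with equal labels differ by an element of $\eta^{-3}E$. The expected number of labels is at most $2^{\operatorname{ent}(E)+\eta d}$.*

**Proof.** (a) Some translate $x_0+K$ contains at least a fraction $2^{-\delta^2d}$ of $\Omega_d$. Put $j=\lceil1/\delta\rceil$, and let $\beta_j$ be the law of a sum of $j$ independent uniform points. Then $\beta_j(jx_0+jK)\ge2^{-2\delta d}$.

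For $x\in\Omega_d$, the translate of $\beta_j$ by $x$ has density $\prod_i(1+x_iz_i/(j+1))$ with respect to $\beta_{j+1}$. This density has second moment $(1+1/(j+1))^d\le e^{\delta d}$. By Cauchy–Schwarz,
$$\beta_{j+1}(x+jx_0+jK)\ge2^{-4\delta d}e^{-\delta d}\ge2^{-6\delta d}.$$
Take a maximal subset of $\Omega_d$ whose pairwise differences lie outside $2jK$. The corresponding sets $x+jx_0+jK$ are disjoint, so the subset has at most $2^{6\delta d}$ points. By maximality it yields a partition with differences in $4jK\subseteq8K/\delta$.

(b) Write $W=W'-W''$, where all coordinates of $W'$ and $W''$ are independent geometric variables. Put $l=\lceil\log(\sigma\tau)\rceil$. With probability at least $(1-e^{-\tau})^d$ we have $W'=\sum_{r<l}2^rb_r$ with $b_r\in\{0,1\}^d$. Classify such vectors by the classes of the points $2b_r-\mathbf 1$. There are at most $2^{l\operatorname{ent}(K)}$ types, and two vectors of one type differ by an element of $2^{l-1}K\subseteq\sigma\tau K$. Cauchy–Schwarz gives the stated bound on the probability that $W'$ and $W''$ have the same type.

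(c) Label $x$ by $\lfloor\eta^3\sqrt d\,Ax+\zeta\rfloor$, where $\zeta$ is uniform in $[0,1]^d$. Equal labels imply $|A(x-x')|\le\eta^{-3}$. The map $\eta^3\sqrt d\,A$ sends each class of an optimal partition into an $\ell_1$-ball $Z$ of radius $\eta^3d$. The expected number of unit grid cubes met by $Z+\zeta$ is
$$\operatorname{vol}(Z+[0,1]^d)=\sum_j\binom dj\frac{(2\eta^3d)^j}{j!}\le\exp\big(2d\sqrt{2\eta^3}\big)\le2^{\eta d}.\qquad\square$$

Let $K$ be a symmetric convex body, and let $\Sigma$ be the covariance of the uniform distribution on $K$. We call $\{x:x^T\Sigma'^{-1}x\le4d\}$ an *inertia ellipsoid* of $K$ whenever $\Sigma/2\preceq\Sigma'\preceq2\Sigma$.

**Lemma 2.2.** *Let $E$ be an inertia ellipsoid of $K$, and let $0<\lambda<1/2$.*

*(a) If $X$ is uniform in $K$ and $y\in K$, then $\Pr[X\in\lambda y+E]\ge(1-\lambda)^d/2$.*

*(b) Both $\mathcal N(E,C\lambda^{-2}K)$ and $\mathcal N(K^\circ,C\lambda^{-2}E^\circ)$ are at most $2^{\lambda d}$.*

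**Proof.** (a) By Markov's inequality, $K\cap E$ has at least half the volume of $K$. The set $\lambda y+(1-\lambda)(K\cap E)$ lies in both $K$ and $\lambda y+E$.

(b) Choose coordinates with $\Sigma=I$, so that $E\subseteq\sqrt{8d}\,\mathbb B$. Let $v_j$ be the least volume radius of a $j$-dimensional orthogonal projection of $K$. By [7, Theorem 4 and Remark 6] and Santaló's inequality, $\mathcal N(\mathbb B,r_kK)$ and $\mathcal N(K^\circ,r_k\mathbb B)$ are at most $2^k$ for
$$r_k=C\,\frac dk\log\Big(e+\frac dk\Big)\max_{1\le j\le k}\frac{2^{-k/(3j)}}{v_j}.$$
By [10, inequality (6)], a log-concave measure on $\mathbb R^j$ with identity covariance has entropy at least $-Cj$. Its support therefore has volume at least $e^{-Cj}$. Applied to the marginals of $K$, this gives $v_j\ge\sqrt j/C$, so the maximum above is at most $C/\sqrt k$. For $k=\lfloor\lambda d\rfloor$ we obtain $r_k\le C\lambda^{-2}/\sqrt d$. $\square$

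Next we list the binary points in two simple kinds of convex sets. We use the following result [4, Theorem 1.1]. Given read-only access to $\ell$ integers of $O(\log\ell)$ bits, a randomized algorithm decides whether they are distinct in time $\ell^{3/2}\operatorname{polylog}\ell$ and space $\operatorname{polylog}\ell$, without a random oracle. If exactly one pair is equal, binary search then locates it.

**Lemma 2.3.** *Let $0<\delta<1$.*

*(a) If $|z|=1$, the set $\{y\in\Omega_d:\langle z,y\rangle\ge\delta\sqrt d\}$ can be listed in time $O^*(2^{(1-\delta^2/12)d})$.*

*(b) If $E$ is an ellipsoid with $\operatorname{col}(800E/\delta)\le2^{-\delta d}$, then for every $z$ the set $\Omega_d\cap(z+E)$ can be listed in time $O^*(2^{(1-\delta/25)d})$.*

**Proof.** (a) Put $t_i=\delta\sqrt d\,z_i/6$. Let $m_i=t_i$ if $|t_i|\le1/2$, and $m_i=0$ otherwise. Sample independent signs with means $m_i$. For $y$ in the half-space,
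$$\sum_i\ln(1+m_iy_i)\ge\sum_i(m_iy_i-m_i^2)\ge\sum_it_iy_i-3\sum_it_i^2\ge\delta^2d/12.$$
So one sample equals $y$ with probability at least $2^{-d}e^{\delta^2d/12}$, and repetition proves the claim.

(b) Put $r=200/\delta$. For a set $I$ of coordinates, let $q(I)=\sup_{z'}\Pr[x_I\in z'+rE]$, where $x_I$ has uniform signs on $I$ and zeros elsewhere. Then
$$(q(I)q(I^c))^2\le\operatorname{col}(4rE)\le 2^{-\delta d}.$$
Adding a coordinate to $I$ multiplies $q(I)$ by a factor in $[1/2,1]$. Rotate a cyclic interval of length $d/2$ until it becomes its own complement. At some position $q(I)/q(I^c)\in[1/4,4]$, and then both numbers are at most $2\cdot2^{-\delta d/4}$. We try all positions and analyze this one.

Hash a vector $x$ to $(\lfloor\langle G_i,Ax\rangle/r+\zeta_i\rfloor)_{i\le d}$, with independent Gaussian vectors $G_i$ and uniform $\zeta_i\in[0,1]$. Compress the result to $d$ bits by universal hashing. If $|A(x-x')|=\alpha$, a coordinate agrees with probability $\mathbb E(1-|\xi|\alpha/r)_+$, where $\xi$ is standard normal. Hence the hashes agree with probability at least $(1-1/r)^d\ge2^{-\delta d/100}$ if $\alpha\le1$, and at most $2\cdot2^{-d}$ if $\alpha>r$.

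One trial draws a fresh hash and two independent sequences of length $\ell=\lceil2^{\delta d/10}\rceil$. These consist of uniform sign vectors $x_i$ on $I$ and $x'_j$ on $I^c$. Each sequence is 3-wise independent, so it has a short seed. We search the hashes of all $x_i$ and all $z-x'_j$ for an equal pair. If one is found across the two sequences, we output $x_i+x'_j$.

Fix $y\in\Omega_d\cap(z+E)$ and condition on $x_i+x'_j=y$. This pair collides, and no other pair does, with probability at least
$$2^{-\delta d/100}-8\ell^22^{-\delta d/4}\ge2^{-\delta d/100}/2 .$$
The resulting events are disjoint for different $(i,j)$. So a trial takes time $O^*(\ell^{3/2})$ and outputs $y$ with probability $\Omega(\ell^22^{-d-\delta d/100})$. Repetition gives the stated time. $\square$

The next proposition treats every set whose convex hull fails to approximate a small Gaussian vector.

**Proposition 2.1.** *Let $\rho>0$ be sufficiently small and $s=\rho^7$. Let $Y\subseteq\Omega_d$ be nonempty, and suppose that linear functions can be optimized over $P=\operatorname{conv}Y$ in time $O^*(2^{0.6d})$. If*
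$$\mathbb E\operatorname{dist}(sG,P)^2\ge\rho s^2d,$$
*then $Y$ can be listed in time $O^*(2^{(1-\rho^{29})d})$.*

**Proof.** Let $\pi$ be the Euclidean projection onto $P$, and put $r(z)=z-\pi(z)$ and $p_0=\pi(0)$. Every $y\in Y$ satisfies $\langle p_0,y\rangle\ge|p_0|^2$. If $|p_0|\ge s^2\sqrt d$, Lemma 2.3(a) finishes the proof. Assume therefore that $|p_0|<s^2\sqrt d$.

The map $r$ is 1-Lipschitz and piecewise affine. For almost every $z$, its Jacobian $H(z)$ is the orthogonal projector onto the normal space of the smallest face containing $\pi(z)$. Fix $y\in Y$. For $0\le\lambda\le\lambda_0:=\rho^2s$, put
$$z_\lambda=sG+\lambda y,\qquad \Phi(\lambda)=\tfrac12\mathbb E|r(z_\lambda)|^2 .$$
Both $|r(z)|$ and $|\pi(z)-p_0|$ are at most $|z-p_0|$. Thus $r(z_\lambda)$ and $\pi(z_\lambda)$ have second moments at most $Cs^2d$. Moreover,
$$\Phi'(0)=\langle\mathbb E\,r(sG),y\rangle,\qquad \Phi''(\lambda)=\mathbb E|H(z_\lambda)y|^2 .$$

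By sampling, compute a vector $\bar r$ within $s^2\sqrt d$ of $\mathbb E\,r(sG)$. Since $|\bar r|\le Cs\sqrt d$, Lemma 2.3(a) lists all $y$ with $|\langle\bar r,y\rangle|\ge s^2d$ within the time allowed. Every other $y$ has $|\Phi'(0)|\le2s^2d$.

The point $(1-\lambda)\pi(sG)+\lambda y$ lies in $P$. Hence $|r(z_\lambda)|\le|r(sG)|+\lambda|\pi(sG)|$, and $\Phi(\lambda_0)\le\Phi(0)+C\lambda_0s^2d$. By Taylor's theorem, some $\lambda\in[0,\lambda_0]$ satisfies
$$\mathbb E|H(z_\lambda)y|^2\le Cs^2d/\lambda_0=C\rho^5d.\tag{4}$$
For this $\lambda$, use Gaussian integration by parts and the projection inequality $\langle\pi,r\rangle\ge\langle p_0,r\rangle$. With all maps evaluated at $z_\lambda$,
$$s^2\,\mathbb E\operatorname{tr}H=\mathbb E\langle sG,r\rangle\ge\mathbb E|r|^2+\mathbb E\langle p_0-\lambda y,r\rangle\ge(\rho-C\rho^2)s^2d\ge\rho s^2d/2 .$$
Here we also used $|r(z_\lambda)|\ge|r(sG)|-\lambda\sqrt d$. Since $\operatorname{tr}H\le d$, the rank of $H$ is at least $\rho d/4$ with probability at least $\rho/4$. By (4) and Markov's inequality, the conditions
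$$\operatorname{rank}H(z)\ge\rho d/4,\qquad |H(z)y|\le C\rho^2\sqrt d\tag{5}$$
hold for $z=z_\lambda$ with probability at least $\rho/8$. By (3), they hold for $z=sG$ with probability at least $(\rho/8)^2e^{-\rho^4d}$.

Draw $O^*(e^{\rho^4d})$ points $z=sG$. For each one that satisfies the rank condition, search the ellipsoid defined by the second condition in (5). The Hanson–Wright inequality [16] gives, for an orthogonal projector $H$ of rank $k$ and independent uniform $x,x'\in\Omega_d$,
$$\Pr[\,|H(x-x')|^2\le k\,]\le2e^{-k/C}.$$
So Lemma 2.3(b) applies with $\delta=\rho/C$: the dilated radius is $O(\rho\sqrt d)$, which is below $\sqrt{\rho d/4}$. These searches take total time $O^*(e^{\rho^4d}2^{(1-\rho/C)d})$. $\square$

## 3. One stage of the continuation

Either block of (1) may play either role in this section. We write the objective as
$$g(x)+\ell_w(x),\qquad \ell_w(x)=h(w)+w^TBx,\qquad w\in\Omega_p,\ x\in\Omega_d,$$
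where $p=O(d)$. Each $\ell_w$ is affine on $\mathbb R^d$.

A *frame of level $\theta$* is a pair of ellipsoids $F\subseteq3\sqrt p\,\mathbb B$ in $\mathbb R^p$ and $E\subseteq3\sqrt d\,\mathbb B$ in $\mathbb R^d$ such that
$$|D^TB\Delta|\le\theta\qquad\text{for all }D\in F,\ \Delta\in E.$$

**Proposition 3.1.** *There is an absolute constant $C_0$ such that the following holds for all sufficiently small $\eta$ with $1/\eta\in\mathbb N$. Suppose we are given a frame $(F,E)$ of level $\theta$ and numbers $a\ge\operatorname{ent}(F)$, $b\ge\operatorname{ent}(E)$ with*
$$(a+b)\log(1/\eta)\le d/C_0.\tag{6}$$
*With probability $1-2^{-\Omega(d)}$, Algorithm 3.1 below runs in time $O^*(2^{p+d-\eta^{C_0}d})$ and does one of the following.*

*(i) It outputs a stream containing all global minimizers.*

*(ii) It returns a frame $(F',E')$ of level $\eta^{-C_0}\theta$ with $\operatorname{col}(E')\ge2^{-\eta d}$ and $\operatorname{col}(F')\ge2^{-2a-9\eta d}$.*

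The essential point is that $b$ does not occur in (ii). We use the parameters
$$\delta=\eta^4,\quad k_0=\delta^{-2},\quad\rho=\eta^{100},\quad s=\rho^7,\quad\kappa=\eta^6s,\quad\theta_1=\eta^{-7}\theta/\kappa,$$
and put $U=\eta^{-4}E$ and $J=2^{2b+3\eta d}$. Let $\nu_k$ be the law of $W/k$, where $W$ is a Laplace vector of scale $k/\eta$. Whenever a point $x$ is listed for $w$, the pair $(w,x)$ is output.

**Algorithm 3.1.**

**Step 0.** Split $x=(x^1,x^2)$ into halves. Draw the labeling of Lemma 2.1(c) until the points $(x^1,\mathbf1)$ and $(\mathbf1,x^2)$ receive at most $4\cdot2^{b+\eta d}$ labels. A *cell* is a nonempty set of points $x$ on which both labels are prescribed. There are at most $J$ cells, and differences within a cell lie in $U$. Perform Steps 1–4 for each $w\in\Omega_p$.

**Step 1.** Say that $w'$ *beats* $w$ on a cell with lexicographically first point $x_0$ if $\ell_{w'}<\ell_w$ throughout $x_0+U$. Choose a seed for $\lceil J^22^{a+5\eta d}\rceil$ pairwise independent uniform points of $\Omega_p$. Let $Y_w$ be the union of the cells on which none of these points beats $w$. If $Y_w$ is empty, pass to the next $w$. Otherwise put $P_w=\operatorname{conv}Y_w$ and $R_w=P_w+2U$.

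**Step 2.** Estimate $\mathbb E\operatorname{dist}(sG,P_w)^2/(s^2d)$ within $\rho$. If the estimate is at least $2\rho$, list $Y_w$ by Proposition 2.1 and pass to the next $w$.

**Step 3.** For each integer $k\in(k_0,2k_0]$, draw $O^*(2^{4\delta^2d})$ points $c$ from $\nu_k$ conditioned on $P_w+U$. For each $c$, compute an inertia ellipsoid $E_c$ of
$$K_c=(R_w-c)\cap(c-R_w)\supseteq U.$$
By sampling, declare $c$ *narrow* or *wide*, so that $\operatorname{col}(\delta^{-6}E_c)\le2^{-\delta d/2}$ in the first case and $\operatorname{col}(\delta^{-6}E_c)\ge2^{-\delta d}$ in the second. If some $c$ is wide, go to Step 4 with that $c$. Otherwise, for each $c$, draw $O^*((1-\delta^2)^{-d})$ uniform points $X\in K_c$, and list the binary points of each set
$$c+k\delta^{-2}X+2\delta^{-4}E_c\tag{7}$$
by Lemma 2.3(b). Then pass to the next $w$. The points $c$ are processed one at a time and need not be stored.

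**Step 4.** Put $F_w=\{D:B^TD\in\theta_1E_c^\circ\}$. Run a sampling test that accepts if $\operatorname{col}(F_w)\ge2^{-2a-8\eta d}$ and rejects if $\operatorname{col}(F_w)<2^{-2a-9\eta d}$. If it accepts, stop and return $(F_w^\flat,(\delta^{-6}E_c)^\flat)$. Otherwise call $w$ *slow* and list all of $\Omega_d$.

By a union bound, we may assume that all estimates and listing subroutines are correct.

**Lemma 3.1.** *Apart from the enumeration in Step 4, each $w$ takes time $O^*(2^{(1-\rho^{29})d})$. If the work on $w$ ends in Step 2 or Step 3, then $Y_w$ is listed.*

**Proof.** The labels on a half-cube can be enumerated by repeatedly scanning for the next larger label. A cell is a product of two sets, so a linear function is optimized over it by scanning each half separately. For $C_0\ge1000$ and small $\eta$, it follows from (6) that linear optimization over $P_w$ takes time $O^*(2^{0.6d})$. This settles Step 2.

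Put $R=P_w+U$ and fix $y\in Y_w$. Apply Lemma 2.1(b) to $E$ with $\tau=1/\eta$, and translate by $ky$. For $k_0\le k\le2k_0$ this gives
$$\nu_k(R)\ge\nu_k(y+U)\ge e^{-\eta d}\,2^{-11b\log(1/\eta)}(1-e^{-1/\eta})^{2d}\ge2^{-d/10}.$$
Thus rejection sampling and the convex computations in Step 3 take time $O^*(2^{0.8d})$, as does the test in Step 4. For narrow $c$, Lemma 2.3(b) applies to (7) with parameter $\delta/2$. There are $O^*(2^{6\delta^2d})$ such searches, with total time $O^*(2^{(1-\delta/100)d})$.

It remains to show that $y$ lies in one of the sets (7). Since $\nu_{k_0}(R)\ge2^{-d}$, some $k\in(k_0,2k_0]$ satisfies $\nu_k(R)\le2^{d/k_0}\nu_{k-1}(R)$. The map
$$c'\longmapsto c=\frac{(k-1)c'+y}{k}$$
sends $R\cap\frac1{k-1}\mathbb Z^d$ injectively into $R\cap\frac1k\mathbb Z^d$. We have
$$\nu_k(\{c\})=e^{-\eta\|c\|_1}\coth(\eta/2k)^{-d}.$$
Since $\|c\|_1\le\|c'\|_1+d/k$ and $x\coth x$ is increasing, $\nu_k(\{c\})\ge e^{-2d/k_0}\nu_{k-1}(\{c'\})$. So the image of the map has conditional probability at least $2^{-4d/k_0}$, and with high probability Step 3 draws a point $c$ from it.

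For such a point, both $c\pm(y-c)/k$ lie on the segment $[c',y]\subseteq R$. Hence $(y-c)/k\in K_c$. By Lemma 2.2(a) with $\lambda=\delta^2$, with high probability some sample $X$ lies in $\delta^2(y-c)/k+E_c$. The corresponding set (7) contains $y$. $\square$

If $w$ reaches Step 4, write $K_w$ for the body $K_c$ of its wide point, and put
$$Z_w=\{z:\ z+\tfrac\kappa2K_w\subseteq R_w\}.$$
These sets may have arbitrarily small volume. Nevertheless they are all large for one common discrete measure.

**Lemma 3.2.** *There is a probability measure $\nu$, independent of $w$, such that $\nu(Z_w)\ge2^{-\eta d}$ for every $w$ that reaches Step 4.*

**Proof.** Put $\omega=\eta^{33}\kappa$ and $j=\omega^{-4}$. Choose $k\in(k_0,2k_0]$ uniformly and set $Q=jk/\kappa$, which is an integer. Take a standard Gaussian vector $G'$ and an independent Laplace vector $W$ of scale $Q\omega$. Let $\nu$ be the law of
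$$z=(\lfloor QsG'\rfloor+W)/Q .$$

Fix $w$ and its wide point $c$. At the cost of a factor $1/k_0$, condition on $k$ being the value for which $c$ was drawn. Lemmas 2.1(a) and 2.2(b), both with parameter $\eta^2$, together with (2) give
$$\operatorname{ent}(\eta^{-31}K_w)\le7\eta^2d .$$
Since $\log Q=O(\log(1/\eta))$, Lemma 2.1(b) with $\tau=1/\eta$ yields
$$\Pr[W\in\tfrac12Q\kappa K_w]\ge2^{-\eta d/4}.\tag{8}$$

Because $w$ passed Step 2, we have $\mathbb E\operatorname{dist}(sG,P_w)^2\le3\rho s^2d$. Hence
$$\mathcal G=\{G:\ \operatorname{dist}(sG,P_w)\le3s\sqrt{\rho d},\ \ |G|\le2\sqrt d\}$$
has Gaussian measure at least $1/3$. Also $|c|\le\eta^{-5}\sqrt d$. By (3), with probability at least $e^{-\eta^2d}/9$ we have $G'=G+\kappa c/s$ for some $G\in\mathcal G$. Fix such a $G'$.

Every point of $P_w$ is within $\sqrt{d/j}$ of an average of $j$ points of $Y_w$. This is Maurey's argument: sample the $j$ points from a convex representation and compute the variance. So some such average $q$ satisfies
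$$|q-sG|\le(3s\sqrt\rho+\omega^2)\sqrt d,\qquad|q|\le3s\sqrt d .$$
Put $z_0=(1-\kappa)q+\kappa c$. Then $Qz_0\in\mathbb Z^d$, and convexity gives $z_0+\kappa K_w\subseteq R_w$. Since $z_0-sG'=(q-sG)-\kappa q$, the integer vector $r=Qz_0-\lfloor QsG'\rfloor$ satisfies
$$\|r\|_1\le Qd\,(3s\sqrt\rho+\omega^2+3\kappa s)+d\le\eta^2Q\omega d .$$
By (8), $W$ lies in $r+\frac12Q\kappa K_w$ with probability at least $e^{-\eta^2d}2^{-\eta d/4}$. In that event $z\in z_0+\frac\kappa2K_w\subseteq Z_w$. Multiplying the probabilities proves the lemma. $\square$

**Lemma 3.3.** *With probability $1-2^{-\Omega(d)}$, at most $2\cdot2^{p-\eta d/2}$ points $w$ are slow.*

**Proof.** Call $w$ *typical* if, on each cell contained in $Y_w$, at most a fraction $2^{-a-4\eta d}/J$ of $\Omega_p$ beats $w$. By Chebyshev's inequality, the sample of Step 1 misses a fixed set of larger density with probability at most $2^{-\eta d}/J$. So $w$ is atypical with probability at most $2^{-\eta d}$. By Markov's inequality, with probability at least $1-2^{-\eta d/2}$ there are at most $2^{p-\eta d/2}$ atypical points.

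For typical $w$, let $X_w$ be the set of points that beat $w$ on some cell of $Y_w$. Then $|X_w|\le2^{p-a-4\eta d}$. We claim that
$$w'\notin X_w,\quad w'-w\in F\quad\Longrightarrow\quad\ell_{w'}-\ell_w\ge-4\eta^{-4}\theta\ \text{ on }R_w.\tag{9}$$
Indeed, for each cell of $Y_w$ the difference is nonnegative at some point of $x_0+U$. Every point of the cell enlarged by $2U$ differs from that point by an element of $4U$. The frame inequality gives the bound on each enlarged cell, and hence on their convex hull $R_w$.

Partition $\Omega_p$ into at most $2^a$ classes with differences in $F$. Suppose that one class contains at least $2^{p-a-\eta d}$ typical slow points. By Lemma 3.2, some $z$ belongs to $Z_w$ for at least $2^{p-a-2\eta d}$ of them. Among these, let $w_0$ maximize $\ell_w(z)$. After $X_{w_0}$ is removed, at least $2^{p-a-3\eta d}$ points $w$ remain.

For each remaining $w$, the affine function $\ell_w-\ell_{w_0}$ is nonpositive at $z$. By (9), it is at least $-4\eta^{-4}\theta$ on $z+\frac\kappa2K_{w_0}$. Since $K_{w_0}$ is symmetric,
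$$B^T(w-w_0)\in8\eta^{-4}\kappa^{-1}\theta\,K_{w_0}^\circ .$$
Apply the polar estimate of Lemma 2.2(b) with $\lambda=\eta$. It gives a subset of at least $2^{p-a-4\eta d}$ points whose pairwise differences $D$ satisfy
$$B^TD\in C\eta^{-6}\kappa^{-1}\theta\,E_c^\circ\subseteq\theta_1E_c^\circ,$$
where $c$ is the wide point of $w_0$. Thus $\operatorname{col}(F_{w_0})\ge2^{-2a-8\eta d}$, and Step 4 would have accepted $w_0$. This is a contradiction. So there are at most $2^{p-\eta d}$ typical slow points in total. $\square$

**Proof of Proposition 3.1.** Lemmas 3.1 and 3.3 give the running time. If Step 4 returns a frame, its level is at most $3\delta^{-6}\theta_1\le\eta^{-C_0}\theta$, and the tests in Steps 3 and 4 give the bounds in (ii).

Otherwise let $(w,x)$ be a global minimizer. Then $\ell_{w'}(x)\ge\ell_w(x)$ for every $w'$, so nothing beats $w$ on the cell of $x$. Hence $x\in Y_w$, and $x$ is listed in Step 2, 3 or 4. $\square$

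## 4. The global continuation algorithm

Fix a sufficiently small absolute constant $\mu$ with $1/\mu\in\mathbb N$. We first treat (1) on $\Omega_N\times\Omega_m$, where $m=\mu^2N$ is even.

Multiply the objective by $4m+1$ and add $\sum_{i\le m}u_iv_i$. Every minimizer of the new objective minimizes the old one. We keep the name $B$ for the new matrix, so that $B\equiv[\,I\ \ 0\,]\pmod{4m+1}$. In this section $F$ always lies in $\mathbb R^m$ and $E$ in $\mathbb R^N$.

**Lemma 4.1.** *A frame with $\operatorname{ent}(F)+\operatorname{ent}(E)<m$ has level at least 1.*

**Proof.** Take a largest class in each of the two partitions. The differences $D$ within the first class span a space of dimension at least $m-\operatorname{ent}(F)$, because a $k$-dimensional affine space contains at most $2^k$ sign vectors. Likewise, the first $m$ coordinates of the differences $\Delta$ within the second class span dimension at least $m-\operatorname{ent}(E)$.

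If the level is below 1, every integer $D^TB\Delta$ vanishes. Then $\sum_{i\le m}D_i\Delta_i$ is divisible by $4m+1$ and has absolute value at most $4m$, so it is zero. The two subspaces of $\mathbb R^m$ are therefore orthogonal, although their dimensions add up to more than $m$. $\square$

Each round starts from a frame satisfying
$$\operatorname{ent}(F)\le6\mu m,\qquad\operatorname{ent}(E)\le7\mu N.\tag{10}$$
To *enlarge an ellipsoid with parameter $\delta$* means to multiply it by $8/\delta$, as in Lemma 2.1(a), and then truncate it.

**Algorithm 4.1.** Evaluate every output pair and retain the best. Stop as soon as a call of Algorithm 3.1 ends without returning a frame.

**Step 0.** Set $F=2\sqrt m\,\mathbb B$, $E=2\sqrt N\,\mathbb B$ and $\theta=4N\sum_{i,j}|B_{ij}|$.

**Step 1.** Run Algorithm 3.1 with $(w,x)=(v,u)$ and $\eta=\mu^6$. Enlarge the new $E$ with parameter $\mu^3$ and the new $F$ with parameter $4\sqrt\mu$.

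**Step 2.** Run Algorithm 3.1 with the blocks exchanged, $(w,x)=(u,v)$, and $\eta=\mu^2$. Enlarge both new ellipsoids with parameter $\mu$.

**Step 3.** Replace $E$ by $\{\Delta:\max_{D\in F}D^TB\Delta\le\theta/4\}^\flat$. Replace $\theta$ by $\theta/2$ and go to Step 1.

**Proposition 4.1.** *Suppose that all calls of Algorithm 3.1 succeed. Then each round starts with a frame of level $\theta$ satisfying (10), and every call satisfies (6). The algorithm stops after polynomially many rounds, with a global minimizer.*

**Proof.** The initial frame has $\operatorname{ent}(F)=\operatorname{ent}(E)=0$. Consider a round that starts with (10).

In Step 1 we take $a=6\mu m$, $b=7\mu N$ and $d=N$, so (6) holds for small $\mu$. A returned frame satisfies
$$\operatorname{col}(E)\ge2^{-\mu^6N},\qquad\operatorname{col}(F)\ge2^{-12\mu m-9\mu^6N}\ge2^{-16\mu m}.$$
After enlargement, Lemma 2.1(a) gives
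$$\operatorname{ent}(E)\le6\mu^3N=6\mu m,\qquad\operatorname{ent}(F)\le24\sqrt\mu\,m.\tag{11}$$

In Step 2 we can therefore take $a=6\mu m$, $b=24\sqrt\mu\,m$ and $d=m$, and (6) holds again. A returned frame satisfies
$$\operatorname{col}(F)\ge2^{-\mu^2m},\qquad\operatorname{col}(E)\ge2^{-12\mu m-9\mu^2m}\ge2^{-\mu^2N}.$$
After enlargement, $\operatorname{ent}(F)\le6\mu m$ and $\operatorname{ent}(E)\le6\mu N$. All frames in Steps 1 and 2 have level at most $\Lambda\theta$, where $\Lambda=\mu^{-C}$.

For Step 3, consider the seminorm $|\Delta|_*=\max_{D\in F}D^TB\Delta$. It depends only on $B\Delta\in\mathbb R^m$. Each class of the partition for $E$ lies in a ball of radius $\Lambda\theta$ for this seminorm. By the volume bound in dimension at most $m$, such a ball is covered by $(1+16\Lambda)^m$ balls of radius $\theta/8$. Hence the new ellipsoid satisfies
$$\operatorname{ent}(E)\le6\mu N+\mu^2N\log(1+16\Lambda)\le7\mu N .$$
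The new frame has level at most $\sqrt3\,\theta/4<\theta/2$, and (10) is restored.

Whenever Step 1 returns a frame, (11) and Lemma 4.1 give $\Lambda\theta\ge1$. Since $\theta$ is halved in every round, there are only polynomially many rounds. The last call ends in alternative (i) of Proposition 3.1. $\square$

**Proof of Theorem 1.1.** If $t\le C\log(2n(L+1))$ for a sufficiently large constant $C$, enumeration already meets the time bound. Otherwise choose the largest even $m$ with $N=m/\mu^2\le t$. Select $N$ variables of $S$ and $m$ variables of $T$, and run through all assignments of the remaining variables.

For each assignment, the restriction of $4f$, written in sign variables, has the form (1) with integer data. The entries of $B$ are second differences of $f$. Values of $g$ and $h$ are then obtained by fixing the opposite block. Run Algorithm 4.1 on every restriction and keep the best point found.

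By Propositions 3.1 and 4.1, there is an absolute $\varepsilon_1>0$ such that a run finds a minimizer of its restriction in time $O^*(2^{N+m-\varepsilon_1m})$. The failure probability is $\mathrm{poly}(n,L)\,2^{-\Omega(m)}\le1/3$. We abandon any run that exceeds its time or space bound. Only a run whose restriction contains a global minimizer needs to succeed. Since $m\ge\mu^2t/2$, the theorem follows with $\varepsilon=\varepsilon_1\mu^2/2$. $\square$

## 5. Consequences for binary quadratic programs

In this section all finite data and oracle values are integers of at most $L$ bits. All algorithms are randomized with bounded error and use polynomial space. An oracle may return $+\infty$ to express a constraint.

**Corollary 5.1.** *Let $0<\gamma\le1/2$, and let $I_1,I_2$ be disjoint sets of at most $(1-\gamma)n$ variables each. For arbitrary oracles $F_1,F_2$, the problem*
$$\min\ x^TQx+c^Tx+F_1(x_{I_1})+F_2(x_{I_2})\quad\text{s.t.}\quad Ax=b,\ \ x\in\{0,1\}^n\tag{12}$$
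*can be solved in time $O^*(2^{(1-\varepsilon\gamma)n})$.*

**Proof.** Replace $+\infty$ by a sufficiently large integer, and add a sufficiently large multiple of $|Ax-b|^2$. Both numbers have polynomial bit length. Extend $I_1,I_2$ to a partition $S,T$ in which both parts have at least $\lfloor\gamma n\rfloor$ elements, and apply Theorem 1.1. $\square$

An oracle on $n-o(n)$ variables forces $2^{n-o(n)}$ calls. Thus BQP with one black-box term admits an exponential saving in polynomial space exactly when a positive fraction of the variables lies outside that term. Without oracles, (12) includes weighted Max-Cut, Max-2-SAT and Max-Bisection.

Black-box terms may also connect the two blocks in limited ways.

**Corollary 5.2.** *(a) Fix $k,r\ge1$. A quadratic function plus $rn$ arbitrary terms, each depending on at most $k$ given variables, can be minimized in time $O^*(2^{(1-\varepsilon/(6rk^2))n})$.*

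*(b) Add to (1) a term $\Psi(\varphi_1(u),\varphi_2(v))$, where all three functions are oracles and each $\varphi_i$ returns at most $\varepsilon t/4$ bits, with $t=\min\{N,m\}$. The resulting problem can be solved in time $O^*(2^{n-\varepsilon t/2})$.*

**Proof.** (a) Join two variables if they share one of the additional terms. At least half of the variables have degree at most $2rk^2$. Let $S$ consist of $\lfloor n/(6rk^2)\rfloor$ of them, and let $T$ consist of the variables outside $S$ with no neighbor in $S$. Then $|T|\ge n/2$, and $S,T$ are bilinearly coupled.

(b) Enumerate the possible values of $\varphi_1$ and $\varphi_2$. For each pair of values, impose them as constraints inside $g$ and $h$, so that the added term is constant. $\square$

We leave open whether $\varepsilon$ can be given a useful size, and whether randomness is necessary.

## Appendix A. Convex computations and precision

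Every polytope $P$ above has vertices in $\Omega_d$ and an exact linear optimization oracle. By the ellipsoid method [8], polynomially many oracle calls suffice to separate over $P$, to minimize a rational convex quadratic over $P$, and to find affine hulls. This gives $\pi(z)$ and exact membership tests for $P_w+U$, $R_w$ and $K_c$. It also gives $H(z)$, since the smallest face containing $\pi(z)$ has the same affine hull as $P\cap(2\pi(z)-P)$.

The body $K_c$ contains $U$ and has radius $O(\sqrt d)$. Standard rounding and sampling algorithms [12] give an inertia ellipsoid, and samples within total variation distance $2^{-\mathrm{poly}(n)}$ of uniform, with polynomially many membership tests.

At each truncation we round the matrix of the quadratic form, with error at most $1/(100d)$ in operator norm. The stated properties of $E^\flat$ survive this error. In a round, the logarithms of the reciprocal inradii increase by at most $\mathrm{poly}(n,L)$. This holds because $K_c\supseteq U$, and because the other ellipsoids are defined by polarity from $B$, from ellipsoids of polynomial radius, and from a parameter $\theta\ge1/(2\Lambda)$. Hence all frames have polynomial bit length.

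Gaussian, Laplace and uniform variables, and matrix square roots, are computed to polynomially many bits. The regions on which the discrete decisions are constant are described by at most $2^{\mathrm{poly}(n,L)}$ linear or quadratic inequalities of polynomial size. Polynomial precision therefore makes the total change in all probabilities exponentially small.
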